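# Beyond Fixed Lists: The Possible Rates of Regret Transfer Between Ranking Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The **regret transfer function** $\Psi_{A\to B}(\varepsilon)$ of Pu, Lian and Chen is the largest regret on a metric $B$ that is compatible with regret $\varepsilon$ on a metric $A$. The transfers they compute are either linear or fail at $\varepsilon=0$. We ask which rates are possible when each metric is averaged over lists of independent items, as in their definition of risk. For monotone ranking metrics, transfer never fails. A metric on lists of length $n$ controls every other with exponent $1/(n-1)$, and this exponent is sharp. For every pair, the worst-case transfer function is a **rational power** of $\varepsilon$ up to logarithms. For a class containing AUC, NDCG, MAP, MRR, precision, recall and hit rate, we determine its exact order. It is either $\varepsilon^\alpha$ or $\varepsilon^\alpha\log^{1-\alpha}(1/\varepsilon)$, with an explicit exponent and an explicit criterion for the logarithm. Both forms occur for every rational $\alpha\in(0,1)$.

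## 1 Introduction

A ranking model is often selected with one metric and judged with another. The two may differ in their discount, their cutoff or the length of the lists they see. Pu, Lian and Chen [1] proposed measuring this mismatch by a regret transfer function. They give linear bounds for some pairs, such as AUC and NDCG. For others, such as a shallow cutoff against a deeper one, they find $\Psi(0)>0$.

Those computations hold one list fixed. The risk in [1], however, is an expectation over lists $\mathscr D\sim\mathbb P^n$, all sorted by the same scorer. An item that falls below the cutoff in one list leads another, so even Precision@1 is sensitive to the whole ordering. This raises the question: *what forms can the regret transfer function between two expected metrics take, and how can its form be read from the metrics?* Our contributions are as follows.

- **Transfer never fails.** All monotone ranking metrics have the same Bayes-optimal set, and they obey a sharp universal transfer bound (Theorem 4.1).
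- **Every pair has a rational exponent.** Up to logarithms, the worst case needs only $m+1$ kinds of items, where $m$ is the list length of the target (Theorem 4.2).
- **Exact orders.** For count-based metrics, which include every ranking metric in [1], we determine $\Psi$ up to constants (Theorem 4.3). For the standard metrics, four integers per metric give the answer (Corollary 4.1).
- **Shallow cutoffs can be the stronger ones.** On long lists, a shallow precision cutoff controls a deep one almost linearly, while the reverse transfer loses a power (Theorem 4.4).

Table 1 gives some consequences.

**Table 1.** Exact order of $\Psi_{\text{source}\to\text{target}}(\varepsilon)$ as $\varepsilon\to0$, for list length $n$ and $k\le n/2$.

| Source \ Target | AUC, NDCG, MAP | NDCG@$k$ | P@$k$ | MRR |
|---|---|---|---|---|
| AUC, NDCG, MAP | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
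| NDCG@$k$ | $\varepsilon^{2/(n-k+1)}$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon^{2/(n-k+1)}$ |
| P@$k$ | $\varepsilon^{2/(n-k+1)}$ | $\varepsilon^{2/(k+1)}$ | $\varepsilon$ | $\varepsilon^{2/(n-k+1)}$ |
| MRR | $\varepsilon^{2/n}$ | $\varepsilon^{(n-k+1)/n}$ | $\varepsilon^{(n-k+1)/n}$ | $\varepsilon$ |

## 2 Related Works

### 2.1 Rates of Regret Transfer

Bounds from a surrogate loss to a target loss are classical [2], and their possible rates are partly classified. Consistent polyhedral surrogates transfer linearly [3], whereas smooth surrogates give a square root under regularity conditions [3, 4]. In those results the conditional risk is minimized separately at each input. Here one scorer must serve all lists drawn from a population, and that coupling produces the new rates.

The closest work is [1], from which we take the transfer function, the risk and the catalogue of metrics. Its quantitative bounds concern a fixed list.

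### 2.2 Ranking Metrics and ROC Curves

The optimality of sorting by relevance probability is the probability ranking principle [5]. Our monotonicity condition is the swap rule discussed by Moffat and Mackenzie [6].

An expected metric depends on the scorer only through its ROC curve, and a monotone metric respects ROC dominance. These facts go back to the theory of two-sample rank tests [7, 8]. Excess AUC is an area between ROC curves, and linear rank criteria have related integral formulas [9]. Dorner et al. [10] give an ROC formula for best-of-$n$ accuracy, which is our expected P@1. Lemma B.2 is a formula of this kind for arbitrary metrics. Rendle [11] shows that subsampling lists can change comparisons between models.

Reading power-logarithmic asymptotics from the exponents of a polynomial is the Newton polyhedron method [12]. We adapt that idea to an extremal problem in which the domain of integration also varies. To our knowledge, the rates of transfer between expected ranking metrics have not been classified before.

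## 3 Preliminaries

Let $\mathbb P$ be a distribution of $(X,Y)\in\mathbb R^d\times\{0,1\}$, and let $\eta(X)=\mathbb E[Y\mid X]$. A scorer is a measurable function $f:\mathbb R^d\to\mathbb R$. Ties are broken by independent uniform variables.

### 3.1 Metrics and Swap Gains

A metric of length $n\ge2$ is a function $M:\{0,1\}^n\to\mathbb R$ of the labels in ranked order. Where a metric is undefined because a list has only one class, we assign it any constant. The choice does not affect regret. Thresholded accuracy is not a function of the ranking and is not considered.

**Definition 3.1 (Monotone and Count-Based Metrics).** For binary words $a,b$ of total length $n-2$, the *swap gain* is
$$\Delta_M(a,b)=M(a\,10\,b)-M(a\,01\,b).$$
The metric is **monotone** if all gains are nonnegative and at least one is positive. A monotone metric is **count-based** if its gain depends only on
$$e=(\text{ones in }a,\ \text{zeros in }a,\ \text{ones in }b,\ \text{zeros in }b).$$
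In that case $E_M$ denotes the set of vectors $e$ with positive gain.

Appendix A verifies that the standard metrics are count-based.

### 3.2 Regret and Regret Transfer

Draw $n$ independent items from $\mathbb P$, sort them by decreasing $f$, and let $V_M(f)$ be the expected value of $M$. The regret is $\operatorname{Reg}_M=\sup_{f'}V_M(f')-V_M(f)$.

**Definition 3.2 (Distribution-Free Transfer Function).**
$$\Psi_{A\to B}(\varepsilon)=\sup_{\mathbb P,f}\{\operatorname{Reg}_B:\operatorname{Reg}_A\le\varepsilon\}.$$

This is Definition 3.4 of [1], maximized over distributions. Throughout, $A$ has length $n$ and $B$ has length $m$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on the metrics, including their lengths.

## 4 Main Results

### 4.1 Universal Transfer

**Theorem 4.1 (Transfer Never Fails).** Let $A$ and $B$ be monotone. They have the same Bayes-optimal scorers under every distribution, and
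$$\Psi_{A\to B}(\varepsilon)\le m(m-1)\,\max\Delta_B\cdot\Big(\frac{\varepsilon}{\kappa_A}\Big)^{1/(n-1)},\qquad \kappa_A=\frac{n!}{(n-1)2^{n-2}}\sum_{a,b}\frac{\Delta_A(a,b)}{|a|!\,|b|!}.$$
For every $n$ and $m$, the exponent is attained by $A=\mathrm{Hit}@(n-1)$ and $B=\mathrm{AUC}$.

Thus the gap $\Psi_{k_1\to k_2}(0)>0$ between cutoffs, derived for a fixed list in [1, Appendix B.1], disappears in expectation. The proof is in Appendix B.2.

**Theorem 4.2 (Rational Exponents).** For any monotone $A$ and $B$ there is a rational $\alpha\in[\frac1{n-1},1]$ such that, as $\varepsilon\to0$,
$$\varepsilon^\alpha\lesssim\Psi_{A\to B}(\varepsilon)\lesssim\varepsilon^\alpha\log^{n+2m+2}(1/\varepsilon).$$
The lower bound is attained by distributions whose features take at most $m+1$ values.

The proof is in Appendix B.3.

### 4.2 Exact Transfer Rates

For count-based metrics we can identify both the exponent and the logarithm. Let $w=(r,s,t)\in\mathbb R^3$. Its coordinates stand for the log-odds of the prevalence, the true positive rate and the false positive rate. Write $r_\pm=\max(\pm r,0)$ and $|w|=|r|+|s|+|t|$, and define
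$$\ell(w)=(r_-+s_-,\ r_++t_-,\ r_-+s_+,\ r_++t_+),\qquad \nu_M(w)=|w|+\min_{e\in E_M}\langle e,\ell(w)\rangle.$$
The numbers $\exp(-\ell_i(w))$ are the orders of the four entries of the confusion matrix. The number $\exp(-\nu_M(w))$ is the order of the regret caused by misranking the items near that operating point. Let $\mathcal C=\{s\ge t\}$, the operating points that are no worse than chance, and put
$$\alpha=\min\Big\{1,\ \min_{w\in\mathcal C\setminus\{0\}}\frac{\nu_B(w)}{\nu_A(w)}\Big\}.\tag{1}$$

**Definition 4.1 (Resonance).** The pair $(A,B)$ is **resonant** if $\alpha<1$ and the set $\mathcal Q=\{s\ge0\ge t\}$ contains a nondegenerate segment on which $r$ and $\nu_A$ are constant and $\nu_B=\alpha\nu_A$.

Since $\nu_A$ and $\nu_B$ are piecewise linear, finitely many linear programs compute $\alpha$ and decide resonance.

**Theorem 4.3 (Classification of Transfer Rates).** Let $A$ and $B$ be count-based. The exponent (1) is rational, and as $\varepsilon\to0$,
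$$\Psi_{A\to B}(\varepsilon)\asymp\begin{cases}\varepsilon^\alpha\log^{1-\alpha}(1/\varepsilon)&\text{if $(A,B)$ is resonant,}\\ \varepsilon^\alpha&\text{otherwise.}\end{cases}$$

In the resonant case, a scorer can make errors of equal cost at about $\log(1/\varepsilon)$ different scales. The proof is in Appendix B.4.

**Corollary 4.1 (Standard Metrics).** For length $n$ and $1\le k<n$, define $v(M)$ as follows.

| Metric $M$ | $v(M)$ |
|---|---|
| AUC, DCG, NDCG, MAP | $(2,\ 2,\ 2,\ 1)$ |
| NDCG@$k$, MAP@$k$ | $(2,\ n-k+1,\ n-k+1,\ 1)$ |
| P@$k$, R@$k$ | $(k+1,\ n-k+1,\ n-k+1,\ 1)$ |
| MRR | $(2,\ 2,\ n,\ 1)$ |
| MRR@$k$ | $(2,\ n-k+1,\ n,\ 1)$ |
| Hit@$k$ | $(k+1,\ n-k+1,\ n,\ k)$ |

For any two of these metrics, with any lengths and cutoffs,
$$\alpha=\min\big\{1,\ \min_i v_i(B)/v_i(A)\big\}.$$
The pair is resonant exactly when $\alpha<1$ and both $i=3$ and $i=4$ attain the minimum.

The proof is in Appendix B.5. The four coordinates correspond to errors at the head of the population, errors at its tail, tail errors when nearly all items are positive, and a few negatives placed among many positives.

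Every rate allowed by Theorem 4.3 occurs. Take integers $1\le l<k$.

- From Hit@$k$ of length $k+1$ to Hit@$l$ of length $l+1$, the rate is $\varepsilon^{l/k}$.
- From Hit@$k$ of length $2k$ to Hit@$l$ of length $2l$, the rate is $\varepsilon^{l/k}\log^{1-l/k}(1/\varepsilon)$.

The rates also cut across the pointwise, pairwise and listwise groups of [1]. MRR and NDCG are both listwise, yet $\Psi_{\mathrm{MRR}\to\mathrm{NDCG}}\asymp\varepsilon^{2/n}$. For $n\ge3$, the linear within-group bound of [1, Theorem 4.1] therefore cannot hold for expected metrics with a distribution-free constant.

*Remark.* Suppose items are independent only conditionally on an observed query. Regrets are then averages over queries. The upper bounds above persist by Jensen's inequality, since each is of the order of a concave function.

### 4.3 Asymmetry Between Cutoffs on Long Lists

The constants above depend on the list length. For precision we also obtain rates that are uniform in it.

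**Theorem 4.4 (Cutoff Asymmetry).** Fix $k<l$. There are $n_0$ and $\varepsilon_0>0$ such that, for every common length $n\ge n_0$,
$$\Psi_{\mathrm P@l\to\mathrm P@k}(\varepsilon)\asymp\varepsilon^{(k+1)/(l+1)}\qquad(0<\varepsilon\le\varepsilon_0),$$
$$\Psi_{\mathrm P@k\to\mathrm P@l}(\varepsilon)\asymp\varepsilon\log^{l-k}(1/\varepsilon)\qquad(e^{-n/8}\le\varepsilon\le\varepsilon_0).$$
All constants depend only on $k$ and $l$.

In this range the shallow cutoff gives the stronger guarantee, which reverses the asymmetry described in [1, Theorem 4.2]. The proof is in Appendix B.6.

## 5 Examples

**A fractional power.** Let labels be deterministic. The scorer ranks first a mass $1-2\delta$ of positives, then a mass $\delta$ of negatives, then a mass $\delta$ of positives. A list starts with a negative only if all its items come from the last two groups. The P@1 regret is therefore exactly $(2^n-2)\delta^n$, and the MRR regret is at most $(2\delta)^n$. One item from each of the last two groups already creates an inversion, so the NDCG regret has order $\delta^2$. This gives the exponent $2/n$.

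**A logarithm on lists of four.** Corollary 4.1 gives
$$\Psi_{\mathrm{Hit}@2\to\mathrm{AUC}}(\varepsilon)\asymp\sqrt{\varepsilon\log(1/\varepsilon)}\qquad(n=4).$$
In the construction of Appendix B.4, take $J$ misranked groups, the $j$th having positive mass of order $4^{-j}$ and negative mass of order $4^{j-2J}$. Each group costs order $16^{-J}$ in AUC and $256^{-J}$ in Hit@2. The totals $J16^{-J}$ and $J256^{-J}$ have the stated relation.

## 6 Conclusion

On lists of independent items with binary labels, all monotone ranking metrics have the same optimal scorers, and their regrets are related by rational powers up to logarithms. For count-based metrics, the exact order is determined by which swaps have positive gain. Two matters remain open: the exact logarithmic factor for metrics that are not count-based, and the sharp dependence on list length for general pairs.

## A Swap Gains of Evaluation Metrics

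We use the definitions of [1, Appendix A]. In addition, Hit@$k$ is the indicator that the first $k$ positions contain a positive.

A swap with count vector $e$ takes place at positions $i$ and $i+1$, where $i=e_1+e_2+1$. The list has $n^+=e_1+e_3+1$ positives and $n^-=n-n^+$ negatives. Put $c_i=\mathbb I(i\le k)/i$ and $d_i=\mathbb I(i\le k)/\log_2(i+1)$.

| Metric | Swap gain | $E_M$ |
|---|---|---|
| AUC | $1/(n^+n^-)$ | all $e$ |
| P@$k$ | $\mathbb I(i=k)/k$ | $i=k$ |
| R@$k$ | $\mathbb I(i=k)/n^+$ | $i=k$ |
| NDCG@$k$ | $(d_i-d_{i+1})/\sum_{j\le n^+}d_j$ | $i\le k$ |
| MAP@$k$ | $(e_1+1)(c_i-c_{i+1})/\min(k,n^+)$ | $i\le k$ |
| MRR@$k$ | $\mathbb I(e_1=0)(c_i-c_{i+1})$ | $e_1=0,\ i\le k$ |
| Hit@$k$ | $\mathbb I(e_1=0,\ i=k)$ | $e_1=0,\ i=k$ |

Untruncated NDCG, MAP and MRR are the case $k=n$, which has the same $E_M$ as $k=n-1$. DCG has the same $E_M$ as NDCG.

## B Proofs of Transfer Properties

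### B.1 Two Representations of Regret

Let $U$ be the quantile of an item under $f$, including tie-breaking, with $0$ at the top. Then $U$ is uniform on $[0,1]$. Given relevance probabilities $\eta_1,\dots,\eta_n$ in ranked order, let $\rho_M(\eta_1,\dots,\eta_n)$ be the expected improvement in $M$ from sorting them in decreasing order.

**Lemma B.1 (Sorting).** Let $M$ be monotone. Sort the list by adjacent swaps, each moving an item $j$ above an item $i$ with $\eta_j\ge\eta_i$. Then
$$\rho_M=\sum_{\text{swaps}}(\eta_j-\eta_i)\,\mathbb E\,\Delta_M(a,b),\tag{2}$$
where $a,b$ are the labels of the other items in their current order. In particular, $\rho_M\ge0$, the scorer $\eta$ is optimal, and $\operatorname{Reg}_M=\mathbb E\rho_M$.

*Proof.* Given the features, the labels are independent. One swap therefore changes the expectation by $[\eta_j(1-\eta_i)-\eta_i(1-\eta_j)]\,\mathbb E\Delta_M(a,b)$. Sum over the swaps. ∎

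The function $\rho_M$ is Lipschitz and piecewise polynomial.

Let $h(u)=\mathbb E[Y\mid U=u]$. Let $h_*$ be the same function for the scorer $\eta$, so that $h_*$ is nonincreasing. Define
$$G(u)=\int_0^u(h_*-h),\qquad h_\theta=(1-\theta)h+\theta h_*.$$
Among events of probability $u$, the top $u$-quantile of $\eta$ has the most positive mass. Hence $G\ge0$. Also $G(0)=G(1)=0$.

Write $h^{(1)}=h$ and $h^{(0)}=1-h$. For a word $a$ of length $j$, set
$$S_a^\theta(u,u')=\int_{u<u_1<\dots<u_j<u'}\prod_i h_\theta^{(a_i)}(u_i)\,du_1\cdots du_j,$$
with value $1$ for the empty word.

**Lemma B.2 (Area Formula).** For monotone $M$,
$$\operatorname{Reg}_M=n!\int_0^1\!\!\int_0^1G(u)\sum_{a,b}\Delta_M(a,b)\,S_a^\theta(0,u)\,S_b^\theta(u,1)\,du\,d\theta.\tag{3}$$
Suppose also that $M$ is count-based. Let $z=(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})$ be the vector of confusion probabilities. Let $\Omega$ be the region between the curves traced by $f$ and $\eta$ in the $(\mathrm{FP},\mathrm{TP})$ plane. Then
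$$\operatorname{Reg}_M=\iint_\Omega K_M(z)\,dz_1\,dz_2,\qquad K_M(z)=n!\sum_{e\in E_M}\Delta_M(e)\prod_{i=1}^4\frac{z_i^{e_i}}{e_i!}.\tag{4}$$

*Proof.* The expected metric under $h_\theta$ is $n!\sum_\omega M(\omega)S^\theta_\omega(0,1)$. Differentiate in $\theta$. The derivative of the $i$th factor is $(2\omega_i-1)G'(u_i)$. Integrating it over $u_i$ gives
$$(2\omega_i-1)\big(G(u_{i+1})-G(u_{i-1})\big),$$
where $u_0=0$ and $u_{n+1}=1$. The two outermost terms vanish.

For each $i<n$, two terms remain in which positions $i$ and $i+1$ are represented by a single variable $u$. Together they contribute the factor
$$G(u)\big[(2\omega_i-1)h_\theta^{(\omega_{i+1})}(u)-(2\omega_{i+1}-1)h_\theta^{(\omega_i)}(u)\big].$$
The bracket is $1$ if $\omega_i\omega_{i+1}=10$, is $-1$ if $\omega_i\omega_{i+1}=01$, and is $0$ otherwise. Summing and integrating over $\theta$ proves (3).

Let $z$ be the confusion vector of $h_\theta$ at threshold $u$. The sum of $S_a^\theta(0,u)$ over words with $e_1$ ones and $e_2$ zeros is $z_1^{e_1}z_2^{e_2}/(e_1!\,e_2!)$, and the same holds for $b$ with $z_3,z_4$. Finally, $z_1=\int_0^uh+\theta G(u)$ and $z_2=u-z_1$. This parametrizes $\Omega$ with Jacobian $G(u)$, which gives (4). ∎

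### B.2 Proof of Theorem 4.1

Put $\bar\theta=\min(\theta,1-\theta)$. Both $h_\theta$ and $1-h_\theta$ are at least $\bar\theta|h_*-h|=\bar\theta|G'|$. Both $\int_0^u|G'|$ and $\int_u^1|G'|$ are at least $G(u)$. Therefore
$$S_a^\theta(0,u)\,S_b^\theta(u,1)\ge\frac{(\bar\theta\,G(u))^{n-2}}{|a|!\,|b|!}.$$
Since $\int_0^1\bar\theta^{\,n-2}d\theta=2^{-(n-2)}/(n-1)$, formula (3) and Jensen's inequality give
$$\operatorname{Reg}_A\ge\kappa_A\int G^{n-1}\ge\kappa_A\Big(\int G\Big)^{n-1}.$$
For words of total length $m-2$, we have $\sum_{a,b}S_a^\theta(0,u)S_b^\theta(u,1)=1/(m-2)!$. Hence
$$\operatorname{Reg}_B\le m(m-1)\max\Delta_B\int G.$$
These two inequalities prove the bound. They also show that a monotone metric has zero regret exactly when $G\equiv0$.

For sharpness, Corollary 4.1 gives $v(\mathrm{Hit}@(n-1))=(n,2,n,n-1)$. Its exponent against AUC is $\min\{2/n,1/(n-1)\}=1/(n-1)$. ∎

### B.3 Proof of Theorem 4.2

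**I. Finitely many blocks.** Define $\Psi^\circ$ as $\Psi_{A\to B}$, restricted to instances in which $[0,1]$ splits into $m+1$ consecutive intervals of $U$ with $\eta$ constant on each. Such an instance can be realized on $m+1$ feature values. Its regrets are semialgebraic functions of the interval lengths and the values of $\eta$. By the Tarski–Seidenberg theorem, $\Psi^\circ$ is semialgebraic.

Take two intervals of length $1/2$, with $\eta=\frac12-\xi$ on the first and $\eta=\frac12+\xi$ on the second, where $\xi\le1/4$. By (3), both regrets have order $\xi$. Thus $\Psi^\circ(\varepsilon)\gtrsim\varepsilon$ near zero.

We use the standard fact that a positive semialgebraic function on $(0,1)$ is asymptotic at zero to $c\varepsilon^\alpha$, with $c>0$ and $\alpha\in\mathbb Q$ (see [13]). The preceding paragraph gives $\alpha\le1$, and Theorem 4.1 gives $\alpha\ge1/(n-1)$. This proves the lower bound. Since $\Psi^\circ$ is bounded and nondecreasing, we also have
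$$\Psi^\circ(\varepsilon)\lesssim\varepsilon^\alpha\quad\text{for all }\varepsilon\ge0.\tag{5}$$

**II. Finitely many values of $\eta$.** Suppose $\eta$ takes at most $D$ values and $f$ is arbitrary. We claim that, for $0<\delta<1$,
$$\operatorname{Reg}_B\lesssim D\delta+D^{n+m+1}\log^{m+1}(1/\delta)\,\operatorname{Reg}_A^\alpha.\tag{6}$$

Draw independent items $(U_i,\eta_i)$ for $i=0,\dots,m$. Write $\rho_B$ for the conditional regret of items $1,\dots,m$ in ranked order. Let $U_i^+$ be the next larger of the $m+1$ sampled quantiles, or $1$ if there is none. Define the set of items
$$T_i=\{\eta=\eta_i,\ U_i\le U<U_i^+\},\qquad \pi_i=\mathbb P(T_i).$$

Fix all items but the $i$th. They cut $[0,1]$ into $m+1$ intervals. Restrict the law of item $i$ to one interval and one value of $\eta$. Because $U$ has no atoms, $\pi_i$ maps this restricted measure to Lebesgue measure on a subinterval of $[0,1]$. This has two consequences.

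First,
$$\Pr(\pi_i<\tau\mid\text{other items})\le(m+1)D\tau.\tag{7}$$
Second,
$$\mathbb E\prod_{i=0}^m\frac{\mathbb I(\pi_i\ge\delta)}{\pi_i}\le(m+1)!\,\big(D\log(1/\delta)\big)^{m+1}.\tag{8}$$
To obtain (8), fix the order of the quantiles and integrate out the items from top to bottom. At each step, only the current item's factor depends on that item, and its integral is at most $D\int_\delta^1d\pi/\pi$.

Let $\tau=1/(2(m+1)D)$. Let $\mathcal E$ be the event that $\pi_0\ge\tau$ and all $\pi_i\ge\delta$. The variable $\rho_B$ is bounded and does not depend on item $0$, so (7) gives
$$\operatorname{Reg}_B\le2\,\mathbb E[\rho_B\,\mathbb I(\pi_0\ge\tau)]\le2\,\mathbb E[\rho_B\,\mathbb I_{\mathcal E}]+O(D\delta).\tag{9}$$

On $\mathcal E$, let $\mathbb P'$ be the item distribution conditioned on $\bigcup_iT_i$. The sets $T_i$ lie in disjoint quantile intervals, so $\mathbb P'$ is an instance of the kind used in Part I. Since conditional regrets are nonnegative,
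$$\operatorname{Reg}_A(\mathbb P')\le\tau^{-n}\operatorname{Reg}_A(\mathbb P),\qquad \operatorname{Reg}_B(\mathbb P')\ge\rho_B\,\pi_1\cdots\pi_m.$$
By (5), it follows that $\rho_B\lesssim D^n\operatorname{Reg}_A(\mathbb P)^\alpha/(\pi_0\cdots\pi_m)$ on $\mathcal E$. Substituting in (9) and using (8) proves (6).

**III. Rounding.** Now take any instance with $\operatorname{Reg}_A\le\varepsilon<1/2$. Let $\sigma$ be the logistic function. For $\vartheta$ uniform on $[0,1]$, replace $\eta$ by
$$\tilde\eta=\sigma(\lfloor\operatorname{logit}\eta+\vartheta\rfloor),$$
leaving the values $0$ and $1$ and the scorer unchanged.

This map is nondecreasing, and it changes each of $\eta$ and $1-\eta$ by at most a constant factor. As a function of $\operatorname{logit}\eta$, the mean $\mathbb E_\vartheta\tilde\eta$ is the linear interpolation of $\sigma$ between integers. Its slope is comparable to $\sigma'$, because $|(\log\sigma')'|\le1$. Thus
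$$\mathbb E_\vartheta(\tilde\eta_j-\tilde\eta_i)\asymp\eta_j-\eta_i\qquad\text{whenever }\eta_j\ge\eta_i.$$
A sequence of swaps that sorts $\eta$ also sorts $\tilde\eta$. Comparing (2) term by term gives $\mathbb E_\vartheta\widetilde{\operatorname{Reg}}_M\asymp\operatorname{Reg}_M$ for $M=A,B$.

Next replace values of $\tilde\eta$ below $\varepsilon$ by $0$, and values above $1-\varepsilon$ by $1$. This changes each regret by $O(\varepsilon)$ and leaves $D\lesssim\log(1/\varepsilon)$ values. Apply (6) with $\delta=\varepsilon$ and average over $\vartheta$. Since $\alpha\le1$, Jensen's inequality gives $\operatorname{Reg}_B\lesssim\varepsilon^\alpha\log^{n+2m+2}(1/\varepsilon)$. ∎

### B.4 Proof of Theorem 4.3

The cone $\mathcal C$ is a finite union of rational polyhedral cones on which $\nu_A$ and $\nu_B$ are linear with integer coefficients. Both functions are positive away from zero. Their minimum ratio is therefore attained at a rational generator, so $\alpha$ is rational and positive. Put
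$$F=\nu_B-\alpha\nu_A,$$
which is nonnegative on $\mathcal C$.

**I. Reduction to a monotone path.** We show that every instance has a measure $\mu$, carried by a path $\Gamma\subset\mathcal C$, with these properties:

1. Along $\Gamma$, the coordinate $r$ is constant and $s,t$ are nondecreasing.
2. For every Borel set $E$, $\mu(E)\le4\operatorname{diam}(E\cap\Gamma)$, with diameter taken in the norm $|\cdot|$.
3. For every count-based $M$, $\operatorname{Reg}_M\asymp\int\exp(-\nu_M)\,d\mu$.

Let $p=\Pr(Y=1)$ and $q=1-p$. We may assume $pq>0$, since otherwise all regrets vanish. Use ROC coordinates $x=\mathrm{FP}/q$ and $y=\mathrm{TP}/p$, so that
$$z=(py,\ qx,\ p(1-y),\ q(1-x)).$$
Each of the two ROC curves meets each line $x+y=v$, $0\le v\le2$, exactly once. The corresponding slice of $\Omega$ is the segment between these two points. Let $g(v)$ be its vertical extent and $(x(v),y(v))$ its midpoint. Both midpoint coordinates are nondecreasing, and $dx+dy=dv$. Since the slice lies in the unit square,
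$$g\le2\min(x,1-x,y,1-y).\tag{10}$$

On the slice, every coordinate of $z$ is at most twice its midpoint value. On the middle half of the slice, it is at least half that value. The polynomial $K_M$ has nonnegative coefficients, so (4) gives
$$\operatorname{Reg}_M\asymp pq\int g(v)K_M(z(v))\,dv.\tag{11}$$

The optimal ROC curve lies on or above the diagonal, so $x-y\le g$. With (10), this gives $x\le3y$ and $1-y\le3(1-x)$. On the interval where $0<x,y<1$, which contains $\{g>0\}$, define $\Gamma$ and $\mu$ by
$$w(v)=(\operatorname{logit}p,\ \operatorname{logit}y+\log9,\ \operatorname{logit}x)\in\mathcal C,\qquad d\mu=\frac{g\,dv}{x(1-x)y(1-y)}.$$
Property 1 is immediate. By (10), $g\le4x(1-x)$ and $g\le4y(1-y)$. Together with $dv=dx+dy$, this gives $d\mu\le4(ds+dt)$, which proves property 2. Finally,
$$z_i\asymp\exp(-\ell_i(w)),\qquad pq\,x(1-x)y(1-y)\asymp\exp(-|w|).$$
Thus (11) is property 3.

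**II. General upper bound.** Suppose $\operatorname{Reg}_A\le\varepsilon$. If $\alpha=1$, then $\nu_B\ge\nu_A$ on $\mathcal C$, so $\operatorname{Reg}_B\lesssim\varepsilon$.

Let $\alpha<1$. For integers $j\ge0$, define
$$\Gamma_j=\Gamma\cap\{j\le\nu_A<j+1\},\qquad \mu_j=\int_{\Gamma_j}e^{-F}d\mu.$$
Property 3 gives
$$\operatorname{Reg}_B\lesssim\sum_je^{-\alpha j}\mu_j,\qquad \mu_j\lesssim e^j\varepsilon.\tag{12}$$
Since $\nu_A\ge|w|$, property 2 also gives $\mu_j\lesssim j+1$.

Put $L=\log(1/\varepsilon)$. Use the first bound on $\mu_j$ when $e^j\le L/\varepsilon$, and the second otherwise. Then
$$\operatorname{Reg}_B\lesssim\varepsilon(L/\varepsilon)^{1-\alpha}+L(\varepsilon/L)^\alpha\lesssim\varepsilon^\alpha L^{1-\alpha}.$$

**III. Upper bound without resonance.** Let $\alpha<1$ and suppose the pair is not resonant. It suffices to prove $\mu_j\lesssim1$, because (12) then gives
$$\operatorname{Reg}_B\lesssim\sum_je^{-\alpha j}\min(1,e^j\varepsilon)\lesssim\varepsilon^\alpha.$$
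The cone $\mathcal C$ is covered by $\{t\le s\le0\}$, $\{0\le t\le s\}$ and $\mathcal Q$.

Along the part of $\Gamma$ in the first set, $|s|$, $|t|$ and all coordinates of $\ell$ are nonincreasing. Hence $|\nu_A(w)-\nu_A(w')|\ge|w-w'|$ for any two of its points. The same holds in the second set, where these quantities are nondecreasing. By property 2, each of these two sets contributes at most $4$ to $\mu_j$.

Split $\mathcal Q$ into finitely many polyhedral cones on which $\nu_A$ and $\nu_B$ are linear. Fix one such cone $\Sigma$, and let $Z=\Sigma\cap\{F=0\}$, a convex cone. The linear map $(r,\nu_A)$ is injective on $Z$, since two points with the same image would span a resonant segment. Its linear extension is therefore injective on $Z-Z$, which is the linear span of $Z$.

Write $w\in\Sigma$ as a nonnegative combination of fixed generators, and delete the generators with $F>0$. This produces $\bar w\in Z$ with $|w-\bar w|\lesssim F(w)$. Applying the injectivity to $\bar w-\bar w'$, we obtain, for $w,w'\in\Sigma$ with the same $r$,
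$$|w-w'|\lesssim F(w)+F(w')+|\nu_A(w)-\nu_A(w')|.$$
So $\Gamma_j\cap\Sigma\cap\{i\le F<i+1\}$ has diameter $O(i+1)$. By property 2, the contribution of $\Sigma$ to $\mu_j$ is at most a constant times $\sum_i(i+1)e^{-i}$, which is finite.

**IV. Power lower bound.** A *block* $(P,N)$ is a feature value with positive mass $P$ and negative mass $N$. Fix $w\in\mathcal C$ and $\xi\in(0,1]$. Put
$$\zeta_i=\exp(-\ell_i(w)),\qquad P=\min(\zeta_1,\zeta_3),\qquad N=\min(\zeta_2,\zeta_4).$$
Then $PN=\exp(-|w|)$. Because $s\ge t$,
$$\frac{\zeta_1/\zeta_2}{P/N}=e^{s_+-t_+}\ge1,\qquad \frac{P/N}{\zeta_3/\zeta_4}=e^{t_--s_-}\ge1.$$
The four blocks
$$(2\zeta_1,\zeta_2),\qquad \xi(2P,N),\qquad \xi(P,2N),\qquad(\zeta_3,2\zeta_4)\tag{13}$$
are thus in nonincreasing order of $\eta$. Since $\max_i\zeta_i=1$, their total mass lies in $[1,12]$, and normalizing it affects only constants.

Let the scorer exchange the two middle blocks. Then $\Omega$ is a parallelogram with area of order $\xi^2PN$, and $z_i\asymp\zeta_i$ throughout it. By (4),
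$$\operatorname{Reg}_M\asymp\xi^2\exp(-\nu_M(w)).$$
Taking $w=0$ and $\xi\to0$ shows $\Psi_{A\to B}(\varepsilon)\gtrsim\varepsilon$. If $\alpha<1$, take $\xi=1$ and let $w$ run along a ray that minimizes (1). This shows $\Psi_{A\to B}(\varepsilon)\gtrsim\varepsilon^\alpha$.

**V. Lower bound under resonance.** Let $c>0$ be the value of $\nu_A$ on a resonant segment. On $\mathcal Q$, at fixed $r$, the function $\nu_A$ is strictly increasing in $s$ and strictly decreasing in $t$. The segment can therefore be oriented so that $s$ and $t$ both increase strictly.

Dilate the segment by a large factor $T$. Choose $J\asymp T$ points $w_1,\dots,w_J$ on it whose successive $s$-coordinates and $t$-coordinates increase by at least $1$. The masses of Part IV at these points are
$$P_j=e^{-r_--s_j},\qquad N_j=e^{-r_++t_j}.$$
Form a population from the first block of (13) at $w_1$, then the pairs $(2P_j,N_j),(P_j,2N_j)$ for $j=1,\dots,J$, and then the last block of (13) at $w_J$. The ratio $P_j/N_j$ falls by a factor of at least $e^2>4$ at each step, so this order is optimal. Summing geometric series shows that the total mass has order $1$.

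Let the scorer exchange the two blocks of every pair. Then $\Omega$ consists of $J$ parallelograms. The $j$th has area of order $P_jN_j$. On it, the same geometric sums give
$$z\asymp(e^{-r_-},\ N_j,\ P_j,\ e^{-r_+})=\exp(-\ell(w_j))$$
coordinatewise. Hence $\operatorname{Reg}_M\asymp\sum_j\exp(-\nu_M(w_j))$, that is,
$$\operatorname{Reg}_A\asymp Te^{-cT},\qquad \operatorname{Reg}_B\asymp Te^{-\alpha cT}=T^{1-\alpha}(Te^{-cT})^\alpha.$$
Choose $T\asymp\log(1/\varepsilon)$ so that $Te^{-cT}$ is a sufficiently small constant multiple of $\varepsilon$. This gives the lower bound $\varepsilon^\alpha\log^{1-\alpha}(1/\varepsilon)$. ∎

### B.5 Proof of Corollary 4.1

Put $\lambda=\min(\ell_1,\ell_2)$, $\beta=\min(\ell_3,\ell_4)$ and $\gamma=\min(\ell_2,\beta)$. From the definition of $\ell$,
$$\min(\lambda,\beta)=0,\qquad |w|=\max(\ell_1,\ell_3)+\max(\ell_2,\ell_4).$$
At swap position $i$, the minimum of $\langle e,\ell\rangle$ is $(i-1)\lambda+(n-i-1)\beta$. Under the constraint $e_1=0$, the term $\lambda$ is replaced by $\ell_2$. Minimizing over the positions listed in Appendix A gives:

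| Metric | $\nu_M(w)-\lvert w\rvert$ |
|---|---|
| AUC, DCG, NDCG, MAP | $0$ |
| NDCG@$k$, MAP@$k$ | $(n-k-1)\beta$ |
| P@$k$, R@$k$ | $(k-1)\lambda+(n-k-1)\beta$ |
| MRR@$k$ (for MRR, take $k=n-1$) | $(k-1)\gamma+(n-k-1)\beta$ |
| Hit@$k$ | $(k-1)\ell_2+(n-k-1)\beta$ |

So each $\nu_M$ is a linear function of $\Phi=(|w|,\lambda,\beta,\gamma,\ell_2)$. Consider the following five points of $\mathcal C$ and coefficients.

| $i$ | $w^i$ | $\Phi(w^i)$ | $c_i(w)$ |
|---|---|---|---|
| 0 | $(0,1,0)$ | $(1,0,0,0,0)$ | $\lvert w\rvert-\lambda-2\beta+\gamma-\ell_2$ |
| 1 | $(0,-1,-1)$ | $(2,1,0,0,1)$ | $\lambda$ |
| 2 | $(0,1,1)$ | $(2,0,1,0,0)$ | $\beta-\gamma$ |
| 3 | $(1,1,0)$ | $(2,0,1,1,1)$ | $\gamma$ |
| 4 | $(0,0,-1)$ | $(1,0,0,0,1)$ | $\ell_2-\lambda-\gamma$ |

Direct addition gives $\Phi(w)=\sum_ic_i(w)\Phi(w^i)$. Clearly $c_1,c_2,c_3\ge0$. For the other two coefficients there are two cases.

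- If $\beta=0$, then $c_4=\ell_2-\lambda\ge0$ and $c_0\ge|w|-\ell_1-\ell_2\ge0$.
- If $\lambda=0$, then $c_4=\ell_2-\gamma\ge0$ and $c_0=|w|-\beta-\max(\beta,\ell_2)\ge|w|-\ell_3-\max(\ell_4,\ell_2)\ge0$.

The minimum of $\nu_B/\nu_A$ is therefore attained at one of the five points. Since $\nu_M(w^0)=1$ and $\nu_M(w^i)=v_i(M)$ for $i\ge1$, the formula for $\alpha$ follows.

Now suppose $\alpha<1$. We have $F(w)=\sum_ic_i(w)F(w^i)$ and $F(w^0)=1-\alpha>0$. So every zero $w\in\mathcal Q$ of $F$ has $c_0=0$.

If $r\le0$, then $c_0=|r|+s-\min(|r|,|t|)$, which forces $s=0$. If $r>0$, then $c_0=s-\min(r,s)$, which forces $s\le r$. In that case
$$F(w)=s\,F(w^3)+(r+|t|-s)\,F(w^4).$$
If $F(w^3)>0$, a zero has $s=0$. If $F(w^4)>0$, a zero has $s=r$. Under either condition $r$ determines $s$, and then $\nu_A$ determines $t$ by strict monotonicity. So there is no resonance.

If $F(w^3)=F(w^4)=0$, then $F$ vanishes on the strip $\{r=1,\ 0\le s\le1,\ t\le0\}$. The function $\nu_A$ is affine on this two-dimensional strip, so it is constant on some segment in it. That segment is resonant. ∎

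### B.6 Proof of Theorem 4.4

Constants here depend only on $k$ and $l$. Take $n\ge\max(8,2l+2)$. Put $g(x)=nG(x/n)$, so that $0\le g(x)\le x$. By (3), for $j\in\{k,l\}$,
$$\operatorname{Reg}_{\mathrm P@j}\asymp I_j:=\int_0^ng(x)\,x^{j-1}(1-x/n)^{n-j-1}dx.$$
The integrand of $I_l$ is that of $I_k$ multiplied by $\big(x/(1-x/n)\big)^{l-k}$.

**Upper bounds.** Splitting the integral at $\delta\le1$ gives $I_k\le\delta^{k+1}+\delta^{k-l}I_l$. The choice $\delta=\varepsilon^{1/(l+1)}$ proves the first upper bound.

Splitting at $T\le n/2$ gives
$$I_l\le(2T)^{l-k}I_k+\int_T^\infty x^le^{-x/2}dx\lesssim T^{l-k}I_k+e^{-T/4}.$$
The choice $T=4\log(1/\varepsilon)$ is allowed when $\varepsilon\ge e^{-n/8}$, and it proves the second.

**Lower bounds.** Use deterministic labels, with an item positive exactly when
$$nU\in[0,T]\cup[T+\delta,T+2\delta].$$
Then $g$ is a tent of height $\delta$ on $[T,T+2\delta]$.

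For $T=0$ and $\delta\le1$, we get $I_j\asymp\delta^{j+1}$. This proves the first lower bound.

For $\delta=1$ and $1\le T\le n/2$, we get $I_j\asymp T^{j-1}(1-T/n)^n$. At $T=1$, the P@$k$ regret is at least a constant, and we take $\varepsilon_0$ below that constant. At $T=n/2$, it is $O(n^{k-1}2^{-n})$, which is below $e^{-n/8}$ for large $n$. By continuity, some $T$ makes it equal to $\varepsilon$.

For this $T$ we have $\varepsilon\gtrsim(1-T/n)^n\ge e^{-2T}$. So $T\gtrsim\log(1/\varepsilon)$ once $\varepsilon_0$ is small enough. Therefore
$$\operatorname{Reg}_{\mathrm P@l}\asymp T^{l-k}\varepsilon\gtrsim\varepsilon\log^{l-k}(1/\varepsilon).\qquad∎$$
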